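# Beating the Oracle with Irrelevant Endogenous Variables: A Sharp Threshold for Gaussian Models with a Low-Rank First Stage

Claude

*Autonomous unpublished manuscript*

Sparse instrumental variable estimators are usually judged against an oracle that is told the $s$ relevant regressors and drops the others. We show that this oracle can be beaten by an unbounded factor. We take the model of Shi (2016), with $K$ regressors, $L$ instruments and $K\le L=o(n)$, and specialize it to homoskedastic Gaussian errors and a first stage of rank $O(s)$, where $s=o(K)$. Let $\mu$ bound the instrument strength at the relevant set from below, let $\kappa\ge\mu$ bound the nonzero concentration eigenvalues of the whole system from below, and let $\mu\gg\sqrt{L/K}\,s(s+\log K)$. If $\kappa$ exceeds $\sqrt{KL}$ by a fixed factor, the minimax $l_1$ rate under exact sparsity is $s\sqrt{(1+L/\kappa)/\mu}$, and a GMM-Lasso built on canonical variates attains it. Every estimator that drops the irrelevant regressors has worst-case error of order at least $\min\{\sqrt s,\,s\sqrt{(1+L/\mu)/\mu}\}$. If $\kappa$ falls short of $\sqrt{KL}$ by a fixed factor, this last bound holds for all estimators.

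**Keywords** Canonical correlation; GMM-Lasso; Many weak instruments; Minimax lower bound; Phase transition.

**JEL Classification** C13; C26; C55.

## 1. INTRODUCTION

A regressor can be irrelevant to an outcome and still be informative about the instruments. The demand for one good may depend on only a few prices, while all prices in the market respond to the same few cost indexes. If each index is an unknown combination of many cost shifters, then every price helps to reveal the good instruments, including the prices that do not enter the demand equation.

Shi (2016) analyzes the GMM-Lasso of Caner (2009) with $K$ endogenous regressors and $L$ instruments. He imposes a rank condition only at the set $S$ of the $s$ large coefficients. As his Remark 4 stresses, the other regressors may be weakly instrumented, uninstrumented or collinear. Write $\mu$ for $n$ times the squared compatibility constant at $S$, and $t$ for the total size of the small coefficients. His $l_1$ bound is then at best $t+s\sqrt{nL\log L}/\mu$. His simulations use as a benchmark an oracle that knows $S$ and discards the other regressors.

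Related estimators are studied by Gautier and Rose (2011), Caner and Kock (2018), Belloni et al. (2022) and Schur et al. (2026). The literature on many weak instruments suggests a limit for all such methods. With a fixed number of regressors, limited information maximum likelihood (LIML) is consistent if $\mu/\sqrt L\to\infty$ (Chao and Swanson, 2005). Mikusheva and Sun (2022, Theorem 1) prove that this condition is necessary when the data consist of an outcome, one regressor and the instruments. Not knowing $S$ would seem only to make matters worse.

In this article we show that the regressors which Shi's condition tolerates can remove the $\sqrt L$ barrier. We assume homoskedastic Gaussian errors and a first stage of low rank, and let $\kappa$ bound the nonzero concentration eigenvalues of the whole system from below. For the oracle, many instruments inflate the error by $\sqrt{1+L/\mu}$. Under the side conditions of Corollary 9, a feasible estimator pays only $\sqrt{1+L/\kappa}$ when $\kappa$ is above $\sqrt{KL}$, and this is optimal. When $\kappa$ is below $\sqrt{KL}$, every estimator obeys the oracle's lower bound.

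The minimax rate therefore jumps. Suppose the sparsity is exact, $s$ and the rank are fixed, and $L\asymp K$. Above the threshold, $\mu\gg\log K$ suffices for consistency. Below it, $\mu\gg\sqrt L$ is necessary.

Several ingredients have a history. Our estimator adds an $l_1$ penalty to the reduced-rank analysis of Anderson (1951). The value $\sqrt{KL}$ is the spectral threshold of Baik et al. (2005). See Benaych-Georges and Nadakuditi (2012) for rectangular matrices, Bao et al. (2019) and Bykhovskaya and Gorin (2023) for canonical correlations, and Onatski et al. (2013) and Perry et al. (2018) for detection below the threshold. Those results concern the low-rank signal itself. We need to bound the information about a structural coefficient, also when the signal is detectable through the relevant regressors.

Qian and Schmidt (1999) gain efficiency from variables *known* to be uncorrelated with the instruments. Bai and Ng (2010) use estimated factors as instruments. Meza and Singh (2025) give upper and lower bounds for canonical correlation regression when the regressors and instruments are noisy measurements of factors. Our instruments have no factor structure, and only their covariance with the regressors has low rank. To our knowledge, the gain in rate over the oracle and the jump in the minimax rate are new.

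Section 2 describes the model and the estimator. Section 3 states the bounds, and Section 4 presents the two examples behind them. Section 5 concludes, and the Appendix contains the proofs.

## 2. SETTING AND ESTIMATION

We observe $n$ i.i.d. draws from

$$y_i=x_i'\beta^0+\epsilon_i,\qquad x_i=\Sigma'z_i+v_i,$$

where $x_i\in\mathbb R^K$ and $z_i\in\mathbb R^L$. The reduced form of $(y_i,x_i')$ has coefficient matrix $\Gamma:=[\Sigma\beta^0,\Sigma]$ and error $(e_i,v_i')$, where $e_i:=\epsilon_i+v_i'\beta^0$. All parameters may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm.

**Assumption 1.** (a) $K\le L$, $K\to\infty$ and $L/n\to0$. (b) The instruments have a given law with mean zero and identity covariance, and $\|Z'Z/n-I_L\|\to0$ in probability. (c) The error $(e_i,v_i')'$ is independent of $z_i$ and is $N(0,\Omega)$, with $\Omega$ unknown and nonsingular.

Condition (b) holds for standard Gaussian instruments, for example. It makes $\Sigma=\mathrm{cov}(z_i,x_i)$, as in Shi (2016).

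Let $Y:=[y,X]$, which has $p:=K+1$ columns, and let $P_Z$ project on the columns of $Z$. Define

$$\widehat\Omega:=\frac{Y'(I-P_Z)Y}{n-L},\qquad H:=Y'P_ZY-L\widehat\Omega .$$

Solve $H\hat g_j=\hat\kappa_j\widehat\Omega\hat g_j$ with $\hat\kappa_1\ge\dots\ge\hat\kappa_p$ and $\hat g_i'\widehat\Omega\hat g_j=1\{i=j\}$. Set

$$\hat r:=\#\{j:\hat\kappa_j>K+(2+\eta)\sqrt{KL}\},\qquad \eta:=K^{-1/8}+(L/n)^{1/4}.$$

We use the canonical variates $\hat z_j:=P_ZY\hat g_j$, $j\le\hat r$, as instruments in the criterion

$$\widehat Q(\beta):=\sum_{j\le\hat r}\frac{\hat\kappa_j}{(\hat\kappa_j+L)^2}\big[\hat z_j'(y-X\beta)\big]^2 .$$

The *canonical GMM-Lasso* $\widehat\beta$ is any minimizer of $\widehat Q(\beta)+\rho\|\beta\|_1$, where $\rho>0$. Since $\hat z_j'Y=(\hat\kappa_j+L)\hat g_j'\widehat\Omega$, we have

$$\widehat Q(\beta)=(1,-\beta')\,\widehat H\,(1,-\beta')',\qquad \widehat H:=\sum_{j\le\hat r}\hat\kappa_j\widehat\Omega\hat g_j\hat g_j'\widehat\Omega. \tag{1}$$

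**Remark 2.** The computation consists of one eigenproblem and one ordinary Lasso. As in LIML, the outcome takes part in constructing the instruments. This makes the structural error one of many interchangeable noise directions, so the selected instruments do not favor it.

## 3. THEORETICAL ANALYSIS

### 3.1. Sparsity and Two Measures of Instrument Strength

For an index set $S$, let $\mathscr C(S):=\{\delta:\|\delta_{S^c}\|_1\le3\|\delta_S\|_1\}$. Shi's compatibility constant is

$$\phi_1(S):=\min_{\delta\in\mathscr C(S),\,\delta\ne0}\frac{\sqrt{|S|}\,\|\Sigma\delta\|}{\|\delta_S\|_1}.$$

We call the nonzero eigenvalues of $n\Gamma\Omega^{-1}\Gamma'$ the *concentration eigenvalues*. There are $\mathrm{rank}(\Sigma)$ of them, and all regressors contribute to them.

Let $\mathcal M$ be the set of models $(\beta^0,\Sigma,\Omega)$ with the following properties:

1. $\mathrm{var}(v_{ik})\le1$ for all $k$, and $\mathrm{var}(\epsilon_i)\le2$.
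2. Some $S$ with $|S|=s$ satisfies $\|\beta^0_{S^c}\|_1\le t$ and $n\phi_1^2(S)\ge\mu$.
3. $\mathrm{rank}(\Sigma)\le r$, and every concentration eigenvalue is at least $\kappa$.

**Assumption 3.** $1\le s\le r=o(K)$, $0\le t\le1$ and $1\le\mu\le\kappa$.

**Remark 4.** Property 1 fixes the scale, and Property 2 is Shi's approximate sparsity and rank condition. Property 3 is the additional structure. We place no restriction on the sparsity of $\Sigma$, the degree of endogeneity or the condition number of $\Omega$.

The two inflation factors that we compare are

$$\tau:=\sqrt{1+L/\kappa},\qquad \tau_o:=\sqrt{1+L/\mu}.$$

Throughout, $\gamma\in(0,1)$ is fixed. The positive constants $c$ and $C$ depend only on $\gamma$ and may change between appearances. "With probability approaching one" (w.p.a.1) is meant uniformly over $\mathcal M$.

### 3.2. Main Results

Let $r_0:=\mathrm{rank}(\Sigma)$, and let $UDV'$ be the thin singular value decomposition of $(Z'Z)^{1/2}\Gamma\Omega^{-1/2}$, so that $D$ is $r_0\times r_0$. Complete $V$ to an orthogonal matrix $[V,V_\perp]$, and put $\widetilde H:=\Omega^{-1/2}\widehat H\Omega^{-1/2}$. Our first result shows that the criterion keeps a fixed fraction of the signal and little of the noise.

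**Lemma 5.** *Let Assumptions 1 and 3 hold, and let $\kappa\ge(1+\gamma)\sqrt{KL}$. Then w.p.a.1, (a) $\hat r=r_0$; (b) $\|V_\perp'\widetilde HV_\perp\|\le CK\tau^2$; and (c) $cD^2\preceq V'\widetilde HV\preceq CD^2$.*

This leads to the upper bound. Let $\bar\mu:=n\max_k\|\Sigma_{\cdot k}\|^2$.

**Theorem 6.** *Let Assumptions 1 and 3 hold. Suppose that $\kappa\ge(1+\gamma)\sqrt{KL}$ and that $\mu\ge C\tau^2s(r+\log K)$ for a sufficiently large $C$. Fix $\zeta>0$. With probability at least $1-e^{-\zeta}-o(1)$, uniformly over $\mathcal M$, the following hold for all $\rho>0$.*

*(a) We have*

$$\|\widehat\beta-\beta^0\|_1\le C\left(t+\frac{\rho s}{\mu}+\frac{\tau^2(r+\zeta)}{\rho}\right).$$

*(b) The last term can be dropped if $\rho\ge C\{\tau\sqrt{\bar\mu\log K}+\tau^2(r+\log K)\}$.*

*(c) If $r=s$, the last term can be replaced by $\tau\sqrt{s(s+\zeta)/\mu}$.*

**Remark 7.** With $\rho=\tau\sqrt{r\mu/s}$, Part (a) gives the rate $t+\tau\sqrt{rs/\mu}$. When $r=s$, Part (c) gives the same rate with $\rho=1$, which requires no knowledge of $(s,t,\mu,\kappa)$.

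Part (b) serves designs in which all regressors are about equally well instrumented, so that $\bar\mu\asymp\mu$ and, for evenly spread loadings, $\kappa\asymp K\mu/r$. If also $L\asymp K$ and $\mu\gg(r+\log K)^2$, it gives the rate $t+s\sqrt{\log K/\mu}$. This is the usual Lasso rate, with no cost for the number of instruments.

We next ask how much further any method can go. Call $a_n$ a *lower bound* for a collection of estimators if

$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal M}\ \mathbb P\big(\|\check\beta-\beta^0\|_1\ge a_n\big)\ge\tfrac14,$$

where $\check\beta$ ranges over the collection. An *oracle estimator* is any function of $S$ and $(y,X_S,Z)$. This covers 2SLS, LIML and jackknife IV on the relevant regressors.

**Theorem 8.** *Let Assumptions 1 and 3 hold. The following statements are true even if $S=\{1,\dots,s\}$ and $\Omega$ are known.*

*(a) $c\,[\,t+\min\{\sqrt s,\ s\tau/\sqrt\mu\}\,]$ is a lower bound for all estimators.*

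*(b) $c\min\{\sqrt s,\ s\tau_o/\sqrt\mu\}$ is a lower bound for oracle estimators, however large $\kappa$ is.*

*(c) If $\kappa\le(1-\gamma)\sqrt{KL}$ and $\mu\ge C\kappa s(s+\log K)/K$ for a sufficiently large $C$, then the bound in (b) holds for all estimators.*

Together the two theorems locate the transition.

**Corollary 9.** *Let Assumptions 1 and 3 hold, with $r=O(s)$ and $\mu/\{\sqrt{L/K}\,s(s+\log K)\}\to\infty$.*

*(a) If $\kappa\ge(1+\gamma)\sqrt{KL}$, the minimax $l_1$ rate in probability over $\mathcal M$ is $t+s\tau/\sqrt\mu$, and the canonical GMM-Lasso with $\rho=\tau\sqrt\mu$ attains it.*

*(b) If $\kappa\le(1-\gamma)\sqrt{KL}$, the minimax rate is at least $t+\min\{\sqrt s,\ s\tau_o/\sqrt\mu\}$.*

**Remark 10.** Take $L=1.1K$, as in Shi's simulations. Fix $r=s$, and let $t=0$ and $\mu=L^{1/3}$. At $\kappa=1.01\sqrt{KL}$ the feasible estimator converges at the rate $\mu^{-1/2}$, as it would if the optimal instruments were known. At $\kappa=0.99\sqrt{KL}$ no estimator is uniformly consistent. No oracle estimator is uniformly consistent in either case.

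There is no conflict with Shi's results. His Assumption 2 forces $\mu\gg L$, and then $\tau_o\to1$.

The logarithm in the side condition of Theorem 6 is the cost of finding $S$, and it cannot be removed.

**Proposition 11.** *Let Assumptions 1 and 3 hold with $s=1$ and $S$ unknown. If $\mu\le c\tau^2\log K$ for a sufficiently small $c$, then $a_n=1$ is a lower bound for all estimators.*

## 4. EXAMPLES

In both examples $S=\{1,\dots,s\}$, $\beta^0_{S^c}=0$ and $\|\beta^0\|\le1$. The error $e_i$ has variance one and is independent of $v_i$, and $\mathrm{var}(\epsilon_i)=1+\|\beta^0\|^2\le2$. Each regressor with a nonzero coefficient is endogenous, because $\mathrm{cov}(v_{ij},\epsilon_i)=-\beta_j^0$ for $j\in S$. Let $U_0=[u_1,\dots,u_s]$ be an $L\times s$ matrix with orthonormal columns. We will use the inequality $\Gamma\Omega^{-1}\Gamma'\succeq\Sigma\,\mathrm{var}(v_i)^{-1}\Sigma'$.

### 4.1. Example 1: Uninstrumented Regressors

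Let $\sqrt n\,\Sigma=U_0[\,2\sqrt\mu\,I_s,\ 0\,]$. Let $\Omega$ be the identity, except that $v_{ij}$ and $v_{i,s+j}$ have correlation $\varrho:=\sqrt{1-\mu/\kappa}$ for each $j\le s$. Then $n\phi_1^2(S)=4\mu$, and the concentration eigenvalues are at least $4\mu/(1-\varrho^2)=4\kappa$. The model belongs to $\mathcal M$.

Here the irrelevant regressors are independent of the instruments. They help by measuring the first-stage errors. The estimator is not told that they are uninstrumented.

### 4.2. Example 2: Weakly Instrumented Regressors

Let $\Omega=I_p$ and $\sqrt n\,\Sigma=U_0[\,2\sqrt\mu\,I_s,\ \sqrt\kappa\,W'\,]$, where $W=[w_1,\dots,w_s]$ is $(K-s)\times s$ with orthonormal columns. The concentration eigenvalues are at least $4\mu+\kappa$. For $\delta\in\mathscr C(S)$,

$$\sqrt{sn}\,\|\Sigma\delta\|\ge\big\|2\sqrt\mu\,\delta_S+\sqrt\kappa\,W'\delta_{S^c}\big\|_1\ge\Big(2\sqrt\mu-3\sqrt\kappa\max_k\|W_{k\cdot}\|_1\Big)\|\delta_S\|_1 .$$

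The model therefore belongs to $\mathcal M$ whenever

$$9\kappa\max_k\|W_{k\cdot}\|_1^2\le\mu. \tag{2}$$

Suppose $s$ is fixed and $\kappa\asymp K\asymp L$. On average, an irrelevant regressor then has a bounded concentration parameter spread over $L$ instruments, far too little for its own first stage to be detected. Collectively these regressors still decide whether $\beta^0$ can be estimated.

## 5. CONCLUSION

In Gaussian models with a low-rank first stage, discarding the irrelevant endogenous variables can cost an unbounded factor in the convergence rate, and it can cost consistency. Under the conditions of Corollary 9, a worst-case improvement on the oracle's lower bound becomes possible as the concentration eigenvalues cross $\sqrt{KL}$. Above that threshold the canonical GMM-Lasso is rate optimal.

Our upper bound relies on Gaussian errors and on exactly low rank. The lower bounds carry over to any larger model. We have not treated the window $\kappa/\sqrt{KL}\to1$, nor given a matching upper bound below the threshold.

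## APPENDIX: PROOFS

Write $m:=\sqrt{KL}$, so that $K\le m\le L$. A standard Gaussian matrix has independent $N(0,1)$ entries, and $\lambda_j(\cdot)$ denotes the $j$th largest eigenvalue.

### A.1. Probabilistic Tools

**Lemma 12.** *(a) (Davidson and Szarek, 2001, Theorem II.13.) Let $N$ be a $d_1\times d_2$ standard Gaussian matrix. With probability at least $1-2e^{-\zeta^2/2}$, every unit vector $a$ satisfies $\big|\,\|Na\|-\sqrt{d_1}\,\big|\le\sqrt{d_2}+\zeta$.*

*(b) Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$. Then $\mathbb Ee^{a'\omega}\le e^{\|a\|^2/(2d)}$. For a fixed $k\times d$ matrix $B$, we have $\|B\omega\|\le2\|B\|\sqrt{(k+\zeta)/d}$ with probability at least $1-e^{-\zeta}$.*

*Proof of (b).* The odd moments of $\omega_1$ vanish, and $\mathbb E\omega_1^{2j}=(2j-1)!!/\{d(d+2)\cdots(d+2j-2)\}\le(2j-1)!!/d^j$. This proves the first claim. For the second, let $\|B\|=1$ and $g\sim N(0,I_k)$. Then

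$$\mathbb Ee^{d\|B\omega\|^2/4}=\mathbb Ee^{\sqrt{d/2}\,g'B\omega}\le\mathbb Ee^{\|g\|^2/4}=2^{k/2},$$

and Markov's inequality applies. □

The next lemma drives all the lower bounds. It combines the second-moment calculation familiar from spiked models (Perry et al., 2018) with a discrete form of the convexity of relative entropy in the signal strength (Guo et al., 2005). The second moment alone would not suffice, since it diverges when $\nu\gg\sqrt{L_1}$.

**Lemma 13.** *Let $u$ and $w$ be independent and uniform on the unit spheres of $\mathbb R^{L_1}$ and $\mathbb R^{K_1}$. Let $\chi\ge0$ satisfy $\chi^2\le(1-\gamma)K_1L_1$. Let $P_{\nu,a}$ be the law of*

$$\big(\sqrt a\,u+n_0,\ \ \sqrt\nu\,u+n_1,\ \ \sqrt\chi\,uw'+N_2\big),$$

*where the three noises are standard Gaussian and independent of each other and of $(u,w)$. Then, for $0<a\le\nu$,*

$$\mathrm{KL}(P_{\nu,a}\,\|\,P_{\nu,0})\le Ca\left(\frac1\nu+\frac{\nu}{\nu+L_1}\right).$$

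*Proof.* Let $P^*$ be the law of the noise alone, and put $f(\nu):=\mathrm{KL}(P_{\nu,0}\|P^*)$. Let $(\tilde u,\tilde w)$ be an independent copy of $(u,w)$, and let $g\sim N(0,1)$. Jensen's inequality bounds $f$ by the logarithm of the second moment of the likelihood ratio. Using Lemma 12(b) twice, together with $e^{x^2/2}=\mathbb Ee^{gx}$, we obtain

$$e^{f(\nu)}\le\mathbb Ee^{u'\tilde u(\nu+\chi w'\tilde w)}\le\mathbb Ee^{(\nu+\chi w'\tilde w)^2/(2L_1)}\le\mathbb Ee^{g\nu/\sqrt{L_1}+(1-\gamma)g^2/2}=\gamma^{-1/2}e^{\nu^2/(2\gamma L_1)}. \tag{3}$$

A rotation of the first two components carries $P_{\nu,a}$ to $P_{\nu+a,0}$ and preserves $P^*$. Hence $\mathrm{KL}(P_{\nu,a}\|P^*)=f(\nu+a)$. The density $dP_{\nu,0}/dP^*$ involves only the last two components, whose law does not depend on $a$. It follows that

$$\mathrm{KL}(P_{\nu,a}\|P_{\nu,0})=f(\nu+a)-f(\nu).$$

By the data processing inequality, the left side is nondecreasing in $\nu$: shrinking the second component and adding fresh noise lowers $\nu$ in both laws.

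Take $k=\lceil\nu/a\rceil$, so that $\nu+ka\le3\nu$. Telescoping, $f\ge0$ and (3) give

$$f(\nu+a)-f(\nu)\le\frac{f(\nu+ka)}{k}\le\frac{Ca}{\nu}\Big(1+\frac{\nu^2}{L_1}\Big).$$

This proves the claim for $\nu\le L_1$. Revealing $(u,w)$ bounds the divergence by $a/2$, which proves it for $\nu>L_1$. □

### A.2. Proof of Lemma 5

Condition on $Z$. By Assumption 1(b), we may assume that $\|Z'Z/n-I\|=o(1)$, and hence that $D^2\succeq(1-o(1))\kappa I$. Replacing $Y$ by $Y\Omega^{-1/2}$ leaves the roots $\hat\kappa_j$ unchanged and turns $\widehat H$ into $\widetilde H$. We make this replacement and keep the symbols $H$, $\widehat\Omega$ and $\hat g_j$.

Now $Y'P_ZY=T'T$, where $T=UDV'+N$ and $N$ is $L\times p$ standard Gaussian. The matrix $(n-L)\widehat\Omega$ is an independent standard Wishart matrix with $n-L$ degrees of freedom. With $\Lambda:=VD^2V'$ and $\Delta:=N'N-L\widehat\Omega$,

$$H=\Lambda+VDU'N+N'UDV'+\Delta. \tag{4}$$

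We use Lemma 12(a) with $\zeta=K^{1/4}$ a bounded number of times, so all the bounds below hold jointly w.p.a.1. First, $\|\widehat\Omega-I\|\le C\sqrt{K/n}\le C\eta^2m/L$ and $\|N\|^2\le L+K+(2+C\eta^2)m$. Consequently,

$$\|U'N\|^2\le CK,\qquad\|\Delta\|\le Cm,\qquad\lambda_1(\Delta)\le K+(2+C\eta^2)m. \tag{5}$$

Since $|2g'VDU'Ng|\le\frac12g'\Lambda g+2\|U'Ng\|^2$ for every $g$, we also have

$$\tfrac12\Lambda-CmI\preceq H\preceq\tfrac32\Lambda+CmI. \tag{6}$$

*Proof of Part (a).* On the span of $V_\perp$, the quadratic forms of $H$ and $\Delta$ agree. The Courant–Fischer theorem and (5) give $\hat\kappa_{r_0+1}\le K+(2+C\eta^2)m$. Because $\eta\to0$, this implies $\hat r\le r_0$. It remains to find a constant $c_0>0$, depending only on $\gamma$, such that

$$\hat\kappa_{r_0}\ge K+(2+c_0)m. \tag{7}$$

The rank and the ratio $L/K$ may both diverge, so we argue directly. We use block bidiagonalization, a device applied to spiked models by Bloemendal and Virág (2016).

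Put $\bar r:=r+\sqrt K=o(K)$ and $q:=(1+\gamma/2)^{-1}$. Note that $\sqrt{L\bar r}=o(m)$. Let $T_1:=TV$ and $T_2:=TV_\perp$. The matrix $T_2$ is standard Gaussian and independent of $T_1$. For every unit vector $a$,

$$\|T_1a\|^2\ge\|Da\|^2-C\sqrt{\bar r}\,\|Da\|+L-C\sqrt{L\bar r}\ge L+m/q .$$

If $\Phi_1$ is an orthonormal basis of the column space of $T_1$, it follows that

$$TT'\succeq(L+m/q)\Phi_1\Phi_1'+T_2T_2'. \tag{8}$$

Fix an integer $\ell$. For $j=1,\dots,\ell$, define two polar decompositions in turn:

- $\Psi_jA_j$ is that of the projection of $T_2'\Phi_j$ orthogonal to $\Psi_1,\dots,\Psi_{j-1}$.
- $\Phi_{j+1}B_j$ is that of the projection of $T_2\Psi_j$ orthogonal to $\Phi_1,\dots,\Phi_j$.

Here $A_j$ and $B_j$ are symmetric positive definite $r_0\times r_0$ matrices. Each step exposes a block of $T_2$ whose position is determined by the past and which is orthogonal to all blocks exposed earlier. Given the past, these blocks are standard Gaussian, of sizes $(p-jr_0)\times r_0$ and $(L-jr_0)\times r_0$. Therefore $\|A_j-\sqrt KI\|$ and $\|B_j-\sqrt LI\|$ are $O(\sqrt{\bar r})$. By construction, $\Phi_i'T_2\Psi_j$ equals $A_j$ if $i=j$, equals $B_j$ if $i=j+1$, and is zero otherwise.

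Let $\alpha_j:=q^{j-1}$ for $j\le\ell$, and $\alpha_{\ell+1}:=0$. For a unit vector $a$, set $w:=\sum_{j\le\ell}\alpha_j\Phi_ja$. Then $\|w\|^2=\sum_j\alpha_j^2$ and $\Psi_j'T_2'w=(\alpha_jA_j+\alpha_{j+1}B_j)a$. By (8), uniformly in $a$,

$$\begin{aligned}w'TT'w&\ge L+\frac mq+\sum_{j\le\ell}\big(\alpha_j\sqrt K+\alpha_{j+1}\sqrt L\big)^2-o(m)\\&=(L+K)\|w\|^2+m\Big(\frac1q+2\sum_{j<\ell}q^{2j-1}\Big)-o(m).\end{aligned}$$

As $\ell\to\infty$, the last bracket divided by $\|w\|^2$ tends to $q+1/q>2$. Choose $\ell$ and $c_0>0$ so that this ratio is at least $2+2c_0$. The vectors $w$ form a sphere in an $r_0$-dimensional subspace, so $\lambda_{r_0}(T'T)\ge L+K+(2+2c_0-o(1))m$. Since $L\|\widehat\Omega-I\|=o(m)$, this gives (7).

*Proof of Part (b).* By (6) and (7), $\hat\kappa_{r_0}\ge\max\{c\kappa-Cm,\,2m\}$, and so $\hat\kappa_{r_0}\ge c\kappa$. Let $G$ have columns $\hat g_j/\sqrt{\hat\kappa_j}$ for $j\le r_0$, and let $F:=HG$. The columns of $F$ are $\sqrt{\hat\kappa_j}\,\widehat\Omega\hat g_j$. Thus

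$$\widetilde H=FF',\qquad G'HG=I,\qquad\|G\|^2\le C/\kappa.$$

By (6), $\|DV'G\|^2=\|G'\Lambda G\|\le2+Cm/\kappa\le C$. Then (4) and (5) yield

$$\|V_\perp'F\|\le\|U'N\|\,\|DV'G\|+\|\Delta\|\,\|G\|\le C\big(\sqrt K+m/\sqrt\kappa\big)\le C\tau\sqrt K. \tag{9}$$

*Proof of Part (c).* We have $H-\widetilde H=\sum_{j>r_0}\hat\kappa_j\widehat\Omega\hat g_j\hat g_j'\widehat\Omega$, and the roots in this sum lie in $[-Cm,Cm]$. Hence $\|H-\widetilde H\|\le Cm$, and (6) also holds for $\widetilde H$. Because $D^2\succeq mI$, the upper bound follows. We also obtain $D^2\preceq2V'\widetilde HV+CmI$, so it suffices to prove that $V'\widetilde HV\succeq cmI$.

Let $w$ be a unit vector in the span of $V$, and put $\theta:=\|F'w\|/\sqrt m$. We must show that $\theta\ge c$, and may assume that $\theta\le1$. Then (6) for $\widetilde H$ gives $w'\Lambda w\le Cm$. By (4)–(6),

$$|w'Hw|\le Cm,\qquad\|V_\perp'Hw\|\le Cm.$$

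Choose $g=\sum_{j\le r_0}a_j\hat g_j$ with $\|a\|=1$ and $VV'g=\alpha w$ for some scalar $\alpha$. This is possible because the last requirement imposes only $r_0-1$ linear restrictions on $a$. We have $\|g\|=1+o(1)$ and

$$|\alpha|=|w'\widehat\Omega g|+o(1)\le\|F'w\|/\sqrt{\hat\kappa_{r_0}}+o(1)\le\theta+o(1).$$

Expanding $g=\alpha w+V_\perp V_\perp'g$ and using (5),

$$\hat\kappa_{r_0}\le g'Hg\le K+(2+C\theta+o(1))m.$$

Comparison with (7) gives $\theta\ge c$. □

### A.3. Proof of Theorem 6

We keep the notation of Section A.2. Let $b:=\Omega^{1/2}(1,-\beta^{0\prime})'$, and let $R$ consist of the last $K$ columns of $\Omega^{1/2}$. Then

$$V'b=0,\qquad\|b\|^2\le2,\qquad\|R_{\cdot k}\|\le1,\qquad UDV'R=(Z'Z)^{1/2}\Sigma.$$

By (1), $\widehat Q(\beta^0+\delta)=\|\xi-J\delta\|^2$, where

$$\xi:=F'b,\qquad J:=J^0+\Xi,\qquad J^0:=F'VV'R,\qquad\Xi:=F'V_\perp V_\perp'R.$$

Lemma 5(c) shows that $c\sqrt n\|\Sigma\delta\|\le\|J^0\delta\|\le C\sqrt n\|\Sigma\delta\|$ for all $\delta$.

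*The noise terms.* Let $O:=VV'+V_\perp O_\perp V_\perp'$, where $O_\perp$ is an independent Haar orthogonal matrix. Given $Z$, the pair $(TO',O\widehat\Omega O')$ has the same law as $(T,\widehat\Omega)$. Thus $O\widetilde HO'$ has the same law as $\widetilde H$, and we may replace $F$ by $OF$.

This replacement leaves $J^0$ unchanged. Given $F$, the vector $\xi$ and each column of $\Xi$ now equal $F'V_\perp$ times a vector that is uniform on a sphere of radius at most $\sqrt2$, in dimension $p-r_0\ge K/2$. Apply Lemma 12(b), (9) and a union bound. With probability at least $1-e^{-\zeta}-o(1)$,

$$\|\xi\|\le C\tau\sqrt{r+\zeta},\qquad\max_k\|\Xi_{\cdot k}\|\le C\tau\sqrt{r+\log K},\qquad\|J^{0\prime}\xi\|_\infty\le C\tau\sqrt{\bar\mu\log K}. \tag{10}$$

We work on this event. For $\delta\in\mathscr C(S)$ we have $\|\delta\|_1\le4\|\delta_S\|_1$, so

$$\|J\delta\|\ge\big(c\sqrt{\mu/s}-C\tau\sqrt{r+\log K}\big)\|\delta_S\|_1 .$$

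By the condition on $\mu$, with $\psi:=Cs/\mu$,

$$\|\delta_S\|_1^2\le\psi\|J\delta\|^2\qquad\text{for all }\delta\in\mathscr C(S). \tag{11}$$

*Parts (a) and (b).* What remains is the standard Lasso argument (Bühlmann and van de Geer, 2011, Chapter 6). For $\delta=\widehat\beta-\beta^0$, optimality gives

$$\|J\delta\|^2+\rho\|\delta_{S^c}\|_1\le2\xi'J\delta+\rho\|\delta_S\|_1+2\rho t.$$

For (a), use $2\xi'J\delta\le\frac12\|J\delta\|^2+2\|\xi\|^2$ and set $\bar t:=2t+2\|\xi\|^2/\rho$. For (b), (10) gives $\rho\ge8\|J'\xi\|_\infty$ for large $n$. Then $2\xi'J\delta\le\rho\|\delta\|_1/4$, and we set $\bar t:=2t$. In both cases,

$$\tfrac12\|J\delta\|^2+\tfrac34\rho\|\delta_{S^c}\|_1\le\tfrac54\rho\|\delta_S\|_1+\rho\bar t.$$

If $\|\delta_S\|_1\le\bar t$, this gives $\|\delta\|_1\le4\bar t$. Otherwise the right side is at most $\frac94\rho\|\delta_S\|_1$. Then $\delta\in\mathscr C(S)$, and (11) gives $\|\delta_S\|_1\le\frac92\rho\psi$. Hence

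$$\|\delta\|_1\le4\bar t+18\rho\psi, \tag{12}$$

which proves (a) and (b).

*Part (c).* Since $\phi_1(S)>0$, we have $r_0\ge s$, and so $r_0=s$. By (11), the $s\times s$ submatrix $J_S$ is invertible. Let $\tilde\delta$ be the solution of $J\tilde\delta=\xi$ supported on $S$, and put $\tilde\beta:=\beta^0+\tilde\delta$. By (11), $\|\tilde\delta\|_1\le\sqrt\psi\,\|\xi\|$.

Now $\widehat Q(\beta)=\|J(\beta-\tilde\beta)\|^2$ and $\|\tilde\beta_{S^c}\|_1\le t$. The argument for (12), centered at $\tilde\beta$ with zero noise, gives $\|\widehat\beta-\tilde\beta\|_1\le8t+18\rho\psi$. The triangle inequality and (10) complete the proof. □

### A.4. Proof of Theorem 8

*Reduction.* In each family below, $\Omega$ is the same for all members. Choose $\bar n=(1+o(1))n$ such that $\|Z'Z\|\le\bar n$ w.p.a.1. Suppose that we observe

$$T^*:=\sqrt{\bar n}\,\Gamma+N\Omega^{1/2},$$

with $N$ standard Gaussian. Independently draw $Z$ and an $n\times p$ standard Gaussian matrix $N_0$. On the event $\|Z'Z\|\le\bar n$, the matrix

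$$ZT^*/\sqrt{\bar n}+(I_n-ZZ'/\bar n)^{1/2}N_0\Omega^{1/2}$$

has the conditional law of $Y$ given $Z$. Each of its columns uses only the corresponding column of $T^*$.

It therefore suffices to treat randomized estimators based on $T^*$. In Part (b) they use only the columns for $y$ and $X_S$. The ratio $\bar n/n$ multiplies every signal strength by $1+o(1)$. This affects none of the bounds below, and we suppress it.

*The priors.* We use Example 1 for Parts (a) and (b), and Example 2 for Part (c). Draw $U_0$ and $W$ uniformly among matrices with orthonormal columns, and draw $\beta_S^0$ uniformly from $\{-h,h\}^s$, all independently. The value $h\le s^{-1/2}$ is chosen below.

Example 1 always lies in $\mathcal M$. In Example 2, each row of $W$ is distributed as $s$ coordinates of a uniform unit vector in $\mathbb R^{K-s}$. Lemma 12(b) gives $\max_k\|W_{k\cdot}\|_1^2\le Cs(s+\log K)/K$ with probability at least $1-1/K$. Under the hypothesis of Part (c), condition (2) then holds. Thus each prior gives $\mathcal M$ probability $1-o(1)$.

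*One coordinate.* Fix $j\le s$ and reveal $(\beta_i^0,u_i,w_i)$ for all $i\ne j$ in $S$. Then $u_j$ and $w_j$ are independent and uniform on the unit spheres of known subspaces, of dimensions $L_1=L-s+1$ and $K_1=K-2s+1$. Subtract the revealed signal from $T^*$, and discard the components that are independent pure noise.

When $\beta^0_j=h$, what remains has the law $P_{\nu,a}$ of Lemma 13, with $a=4\mu h^2$ and the following parameters.

- In Part (a), subtract $\varrho$ times the column for $x_{s+j}$ from the column for $x_j$, and divide by $\sqrt{1-\varrho^2}$. The result is $2\sqrt\kappa\,u_j$ plus standard noise, and the column for $x_{s+j}$ is independent noise. Thus $\nu=4\kappa$ and $\chi=0$.
- In Part (b), the column for $x_{s+j}$ is not available, so $\nu=4\mu$ and $\chi=0$.
- In Part (c), $\nu=4\mu$ and $\chi=\kappa$. For large $n$, $\chi^2\le(1-\gamma)K_1L_1$.

In every case $\nu\ge4\mu\ge a$, and Lemma 13 gives

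$$\mathrm{KL}(P_{\nu,a}\|P_{\nu,0})\le Ch^2\Big(1+\frac{\mu}{1+L/\nu}\Big).$$

Take $h=c\min\{s^{-1/2},\sqrt{(1+L/\nu)/\mu}\}$, with $c$ so small that this bound is at most $1/32$.

The law under $\beta_j^0=-h$ arises by changing the sign of the first component, an operation that preserves $P_{\nu,0}$. By Pinsker's inequality and the triangle inequality, the laws under $h$ and $-h$ are within $1/4$ in total variation. Any estimator therefore gets the sign of $\beta^0_j$ wrong with prior probability at least $3/8$.

*All coordinates.* As in Assouad's method, we add up these errors. The number of wrong signs is at most $s$ and has mean at least $3s/8$. It is therefore at least $s/8$ with probability at least $2/7$, and on that event $\|\check\beta-\beta^0\|_1\ge sh/8$. Since $2/7-o(1)>1/4$, this proves (b), (c) and the second term of (a).

For the term $t$, take Example 1 with $\|\beta_S^0\|^2=1/2$, and change $\beta^0_K$ to $t/2$ or $-t/2$ while keeping $\Omega$ fixed. Both models lie in $\mathcal M$. They have the same $\Gamma$ because $\Sigma_{\cdot K}=0$, so they generate the same data. Under one of them, the error is at least $t/2$ with probability at least $1/2$. The larger of the two lower bounds is at least half their sum. □

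### A.5. Proof of Corollary 9

In Part (a), $\tau^2\le2\sqrt{L/K}$, so Theorem 6 applies. With $\rho=\tau\sqrt\mu$ and $r=O(s)$, it gives the rate $t+s\tau/\sqrt\mu$. Since $\mu\ge s\tau^2$ for large $n$, Theorem 8(a) gives the same rate from below.

In Part (b), $\kappa/K\le\sqrt{L/K}$, so Theorem 8(c) applies. The term $t$ comes from Theorem 8(a). □

### A.6. Proof of Proposition 11

We use the reduction of Section A.4. Let $\Omega$ be the identity, except that $e_i$ and $v_{i1}$ have correlation $\sqrt{1-\mu/\kappa}$. For $k=2,\dots,K$, let $\beta^0$ be the $k$th coordinate vector $\iota_k$, and let $\sqrt n\,\Sigma=\sqrt\mu\,u\iota_k'$, with $u$ uniform on the unit sphere of $\mathbb R^L$. These models lie in $\mathcal M$: we have $n\phi_1^2(\{k\})=\mu$ and $\mathrm{var}(\epsilon_i)=2$, and the concentration eigenvalue is $\kappa+\mu$.

Let $P_k$ be the resulting law of $T^*$. Let $P_0$ be the law obtained by deleting the signal from the column for $x_k$, which does not depend on $k$. As in Section A.4, the columns for $y$ and $x_1$ amount to one observation of $u$ with strength $\kappa$. Lemma 13, with $\nu=\kappa$, $a=\mu$ and $\chi=0$, gives

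$$\mathrm{KL}(P_k\|P_0)\le C(1+\mu/\tau^2).$$

By Fano's inequality, any rule misidentifies $k$ with average probability at least

$$1-\frac{C(1+\mu/\tau^2)+\log2}{\log(K-1)}.$$

This exceeds $1/2$ for small $c$ and large $n$. An estimate with $l_1$ error below one would identify $k$, which proves the claim. □
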